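\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\DM}{D_{\mathrm{M}}}
\newcommand{\DiM}{D_{i\mathrm{M}}}
\newcommand{\Din}{D_i^{\mathrm{in}}}
\newcommand{\cH}{\mathcal{H}}

\title{Extremum seeking with large delays:\\ a short proof via a one-period difference inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the practical stability theorem of Yang and Fridman for classical extremum seeking (ES) with large delays. The theorem concerns uncertain $n$-dimensional static quadratic maps, distinct input delays, and an output delay with a small time-varying uncertainty. It assumes that the dither period divides the nominal delays and that the parameters satisfy explicit scalar inequalities. We look at the estimation error once per dither period. One Lipschitz estimate gives a scalar difference inequality for each component, and one induction solves it. No averaging transformation, variation of constants formula, fundamental solution or Lyapunov functional is needed. We recover all the transient bounds, ultimate bounds and decay rates, and obtain a smaller ultimate bound under weaker conditions. One constant of the original statement contains a misprint, which matters only if the Hessian is uncertain and the dither amplitudes exceed the error bounds in Euclidean norm. We correct it, and show by an example that the statement is false without a correction.

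\medskip\noindent\textit{Key words:} Extremum seeking, Time-delay, Averaging, Difference inequalities, Practical stability.
\end{abstract}

\section{Introduction}

ES optimizes an unknown map on line by perturbing its input with a periodic dither and correlating the output with that dither. Its stability theory goes back to Krsti\'c and Wang \cite{KW}. When the loop contains delays, they can be compensated by predictors, as in Oliveira et al.\ \cite{OKT} and Malisoff and Krsti\'c \cite{MK}. These results hold for sufficiently fast dithers, without an explicit threshold.

Explicit thresholds came from the time-delay approach to averaging \cite{FZ}, which was applied to ES in \cite{ZF,YF0}. Yang and Fridman \cite[Theorem 1]{YF} obtained them for quadratic maps with large distinct input delays and an uncertain fast-varying output delay. Their proof subtracts an integral term from the state and estimates five perturbations of the resulting delay equation. It then applies the variation of constants formula, with positivity and decay of the fundamental solution quoted from \cite{ABBD}. Later constructive work on related problems also begins with a change of the state variable. Jbara et al.\ use a delay-free transformation for unbiased and classical ES, in continuous time \cite{JFY1} and in discrete time \cite{JFY2}. Li et al.\ \cite{LZS} combine the time-delay approach with linear matrix inequalities for non-quadratic maps.

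In this paper, we prove the theorem of \cite{YF} directly for the estimation error. In \cite{YF} the dither period $\varepsilon$ is chosen to divide every nominal delay, in order to keep the dithers in phase. The same choice turns each nominal delay into an integer shift on a time grid of step $\varepsilon$. On this grid each component of the error obeys a scalar recursion with a bounded disturbance, which an induction handles.

Both ingredients have precedents. Freezing the slow state over a period is classical in averaging. One-period recursions for delay-free ES appear in \cite{WMFE}, and a one-period Lyapunov inequality for scalar event-triggered ES appears in \cite{ROKJ}. The induction is the standard ratio argument from the nonoscillation theory of delay difference equations \cite{EZ,LPS}, a discrete form of the exponential ordering of \cite{ST}. The diagonalization of the nominal Hessian, the choice of frequencies and the first-exit argument are taken from \cite{YF}.

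Our contribution has three parts. 1)~We prove Theorem 1 of \cite{YF}, with one misprinted constant corrected, using elementary calculus only. The statement as printed is covered whenever the Hessian is known or the dither amplitudes do not exceed the error bounds in Euclidean norm. 2)~In the same setting, the proof gives weaker conditions and a smaller ultimate bound. 3)~We show that the printed statement fails for an uncertain Hessian and a large dither amplitude, so some correction is unavoidable.

Section \ref{sec2} fixes the notation and states the discrete lemma. Section \ref{sec3} contains the theorem and the example, and Section \ref{sec4} concludes. The proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec2}

\textbf{Notation:} $\mathbf{N}$ is the set of positive integers, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced matrix norm. The indices $i,j$ run over $1,\ldots,n$. A symbol written without its index denotes the corresponding vector, for example $a=[a_1,\ldots,a_n]\T$. We say that $x$ is exponentially attracted to the box $|x_i|<\Omega_i$ with decay rates $\delta_i$ if $|x_i(t)|<\Omega_i+C\e^{-\delta_it}$ for some $C$, all $i$ and all large $t$.

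The only fact about delay equations that we need is the following lemma, proved in Appendix A1.

\begin{lemma}\label{lem}
Let $N\in\mathbf{N}$, $0<pN\le 1/\e$ and $R\ge0$, and let $\ell\ge0$ be an integer. Suppose that the real numbers $z_m$, $m\le\ell$, satisfy $z_m=z_0$ for $m\le0$ and
\[
|z_m-z_{m-1}+pz_{m-N}|\le pR,\qquad 1\le m\le \ell .
\]
Then
\[
|z_m|\le(1-p)^m|z_0|+\min\{1,pm\}R,\qquad 0\le m\le\ell .
\]
\end{lemma}

\section{ES with Large Distinct Delays}\label{sec3}

\subsection{Multi-variable static map}

The setting is that of \cite{YF}. The measured output is
\[
y(t)=Q\big(\theta(t-D-\Delta D(t))\big),\qquad
Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)\T H(\theta-\theta^*),
\]
where $\theta\in\mathbf{R}^n$ and $H=H\T>0$. The output delay $D+\Delta D(t)\ge0$ has a known part $D>0$ and a measurable uncertainty $|\Delta D(t)|\le\mu\varepsilon$. Here $\mu\ge0$, and $\varepsilon$ is the dither period. Channel $i$ has a known input delay $\Din>0$. Put
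\[
\bar D_i=\Din+D,\qquad \DiM=\bar D_i+\mu\varepsilon,\qquad \DM=\max_i\DiM .
\]
The assumptions are as follows.

\smallskip
\textbf{A1.} $\bar D_1/m_1=\cdots=\bar D_n/m_n$ for some $m_i\in\mathbf{N}$.

\textbf{A2.} Each $\theta_i^*$ lies in a known interval of length $\sigma_{0i}$.

\textbf{A3.} $|Q^*|\le Q^*_{\mathrm{M}}$, where $Q^*_{\mathrm{M}}$ is known.

\textbf{A4.} $H=\bar H+\Delta H$ with $\|\Delta H\|\le\kappa$, where $\bar H=\bar H\T>0$ and $\kappa\ge0$ are known.

\textbf{A5.} The dither frequencies are $\omega_i=2\pi i/\varepsilon$, where $\varepsilon=\bar D_i/(qm_i)$ for some $q\in\mathbf{N}$.

\smallskip\noindent
Thus $\bar D_i=N_i\varepsilon$ with $N_i=qm_i\in\mathbf{N}$.

Take an orthogonal matrix $U=[b_{ij}]$ with $U\bar HU\T=\mathrm{diag}\{\bar h_1,\ldots,\bar h_n\}$. Then
\[
\cH:=UHU\T=\mathrm{diag}\{\bar h_1,\ldots,\bar h_n\}+\Delta\cH,\qquad\|\Delta\cH\|\le\kappa .
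\]
Given amplitudes $a_i\neq0$ and gains $k_i<0$, let $S_i(t)=a_i\sin\omega_it$ and $M_i(t)=(2/a_i)\sin\omega_it$. The ES algorithm is
\begin{equation}\label{alg}
\theta(t)=U\T\big(\hat\vartheta(t)+S(t)\big),\qquad
\dot{\hat\vartheta}_i(t)=\begin{cases}0,&t<\DM,\\ k_iM_i(t)\,y(t-\Din),&t\ge\DM.\end{cases}
\end{equation}
The estimation error is $\tilde\theta=U\T\hat\vartheta-\theta^*$. We write $x=U\tilde\theta$ (this is $\tilde\vartheta$ in \cite{YF}) and $f(v)=Q^*+\frac12v\T\cH v$. Since $S(t-\bar D_i)=S(t)$, we have
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i(t)&=k_iM_i(t)\,f\big(x(t-\bar D_i-\eta_i(t))+S(t-\eta_i(t))\big),&&t\ge\DM,\\
x(t)&=x^0,&&t\le\DM,
\end{aligned}
\end{equation}
with $\eta_i(t)=\Delta D(t-\Din)$. The error system (19)--(20) of \cite{YF} is \eqref{sys} with $\eta_i(t)=\Delta D(t)$. To cover both, we allow any measurable $\eta_i\ge-D$ with $|\eta_i|\le\mu\varepsilon$. The delays are then at least $\Din>0$, so the method of steps gives a unique locally Lipschitz solution for all $t$.

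The averaging consists of one identity. For any fixed $\xi\in\mathbf{R}^n$ and any $t$,
\begin{equation}\label{avg}
\int_{t-\varepsilon}^{t}M_i(s)f(\xi+S(s))\,\mathrm{d}s=\varepsilon(\cH\xi)_i .
\end{equation}
Indeed, $f(\xi+S)=[f(\xi)+\frac12S\T\cH S]+S\T\cH\xi$, and all terms are $\varepsilon$-periodic. The bracket is even in $s$ while $M_i$ is odd, so their product has mean zero. The mean of $M_iS_j$ is $1$ if $i=j$ and $0$ otherwise.

The remaining constants are needed to state the bounds of \cite{YF}. Fix $\bar\sigma_i>\bar\sigma_{0i}>0$, put $\alpha_j=j|a_j|$ and $\gamma_j=|k_j/a_j|$, and fix a number $\nu$ such that
\begin{equation}\label{nu}
\kappa\nu\ge\kappa|a| .
\end{equation}
(The role of $\nu$ is explained in Remark \ref{rem}.) Define
\begin{equation}\label{const}
\begin{aligned}
\Delta_1&=Q^*_{\mathrm{M}}+\tfrac12\textstyle\sum_j\bar h_j(\bar\sigma_j+|a_j|)^2+\tfrac\kappa2(|\bar\sigma|+|a|)^2,\\
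\Delta_2&=4\pi\textstyle\sum_j\bar h_j\alpha_j(\bar\sigma_j+|a_j|+\pi\mu\alpha_j)+4\pi\kappa|\alpha|(|\bar\sigma|+|a|+\pi\mu|\alpha|),\\
\bar\Delta_1&=2(1+4\mu)\Delta_1\big(\textstyle\sum_j\bar h_j\bar\sigma_j\gamma_j+\kappa|\bar\sigma||\gamma|\big),\\
\bar\Delta_2&=2(1+4\mu)\Delta_1\big(\textstyle\sum_j\bar h_j|a_j|\gamma_j+\kappa\nu|\gamma|\big),\\
\delta_i&=|k_i|\bar h_i,\qquad g_i=\varepsilon\gamma_i\Delta_1,\\
W_i&=\delta_ig_i+\gamma_i\big(\varepsilon\bar\Delta_1+\varepsilon\bar\Delta_2+\mu\Delta_2\big)+\kappa|k_i||\bar\sigma| .
\end{aligned}
\end{equation}

\begin{theorem}[Yang and Fridman \cite{YF}]\label{thm}
Let \textbf{A1}--\textbf{A5} and \eqref{nu} hold. Suppose that, for all $i$, the inequalities
\begin{equation}\label{cond}
\delta_i\DiM\le\frac1\e,\qquad
\e^{\delta_i\DiM}\Big[\bar\sigma_{0i}+3g_i+\frac{W_i}{\delta_i}\Big]+g_i<\bar\sigma_i
\end{equation}
hold when $\DiM$, $g_i$ and $W_i$ are evaluated at some $\varepsilon=\varepsilon^*>0$. Then the following is true for every $\varepsilon\in(0,\varepsilon^*]$ allowed by \textbf{A5}.

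\textbf{(i)} Let $x$ solve \eqref{sys} with $|x_i^0|\le\bar\sigma_{0i}$ for all $i$. Put $\tau=t-\DM$ and
\[
\Xi_i=|x_i^0|+3g_i,\qquad\Omega_i=\e^{\delta_i\DiM}W_i/\delta_i+g_i .
\]
Then
\begin{align}
|x_i(t)|&<|x_i^0|+2g_i<\bar\sigma_i,&&0\le\tau\le\varepsilon,\label{b1}\\
|x_i(t)|&<(1+\delta_i\DiM)\Xi_i+\DiM W_i+g_i<\bar\sigma_i,&&\varepsilon\le\tau\le\DiM+\varepsilon,\label{b2}\\
|x_i(t)|&<\e^{-\delta_i(\tau-2\DiM-\varepsilon)}\Xi_i+\Omega_i<\bar\sigma_i,&&\tau\ge\DiM+\varepsilon.\label{b3}
\end{align}
In particular, $x$ is exponentially attracted to the box $|x_i|<\Omega_i$ with decay rates $\delta_i$, which depend neither on $\varepsilon$ nor on the delays.

\textbf{(ii)} Suppose that $|\tilde\theta_i(\DM)|\le\sigma_{0i}$ for all $i$, and $\sum_i|b_{ji}|\sigma_{0i}=\bar\sigma_{0j}$ for all $j$. Then the error $\tilde\theta$ of algorithm \eqref{alg} is exponentially attracted to the box $|\tilde\theta_i|<\sum_j|b_{ji}|\Omega_j$ with decay rate $\min_i\delta_i$.
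\end{theorem}

\begin{proof}
The proof is given in Appendix A2.
\end{proof}

\begin{remark}\label{rem}
The constants \eqref{const} are those of \cite[(39), (41)]{YF}, where $\bar\Delta_2$ is printed with $\nu=|\bar\sigma|$. The intended value is $\nu=|a|$. In the estimate of $Y_{2i}$ in Appendix A2 of \cite{YF}, the factor $|a|$ is derived correctly and becomes $|\bar\sigma|$ on the next line. Theorem \ref{thm} contains the corrected statement, $\nu=|a|$, for all parameters. It also contains the printed statement whenever $\kappa=0$ or $|a|\le|\bar\sigma|$, which is exactly when that step of \cite{YF} is valid. We do not prove the printed statement in the remaining case, and Section \ref{ex} shows that it can be false there.
\end{remark}

The proof yields somewhat more than the theorem states.

\begin{corollary}\label{cor}
Let \textbf{A1}--\textbf{A5} and \eqref{nu} hold. Instead of \eqref{cond}, assume only that, for all $i$,
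\begin{equation}\label{weak}
\delta_i\bar D_i\le1/\e,\qquad\bar\sigma_{0i}+W_i/\delta_i+g_i<\bar\sigma_i .
\end{equation}
Then every solution of \eqref{sys} with $|x_i^0|\le\bar\sigma_{0i}$ for all $i$ satisfies $|x_i(t)|<\bar\sigma_i$ and
\begin{equation}\label{sharp}
|x_i(t)|<\e^{-\delta_i(t-\DM-\varepsilon)}|x_i^0|+W_i/\delta_i+g_i,\qquad t\ge\DM .
\end{equation}
\end{corollary}

This is established in parts A and B of Appendix A2. The factor $\e^{\delta_i\DiM}$ is thus removed from both the condition and the ultimate bound.

\subsection{Example}\label{ex}

We show that Theorem \ref{thm} becomes false if \eqref{nu} is dropped and $\nu=|\bar\sigma|$ is used. The example plays no part in the proof of the theorem. Let $n=2$, $\bar H=U=I_2$, $\theta^*=0$, $\mu=0$, $D=\Din=\pi$ and $\varepsilon=\varepsilon^*=2\pi$, so that $\omega_i=i$. Take
\[
H=\begin{bmatrix}1&\kappa\\ \kappa&1\end{bmatrix},\quad\kappa=0.1,\quad a=\begin{bmatrix}1\\4000\end{bmatrix},\quad\bar\sigma_{0i}=0.1,\quad\bar\sigma_i=1 .
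\]
Let $Q^*=Q^*_{\mathrm{M}}=P$, $k_1=-c/(2P)$ and $k_2=-1/P^2$, where $c=0.01$ and $P$ is large.

As $P\to\infty$, we have $\Delta_1/P\to1$, $\delta_i\to0$, $g_1\to\pi c$ and $g_2\to0$. With $\nu=|\bar\sigma|=\sqrt2$, the left side of the second inequality in \eqref{cond} tends to at most
\[
0.1+5\pi c+4\pi c(1+\kappa\sqrt2)+\kappa\sqrt2<0.55
\]
for both $i$. Hence \eqref{cond} holds for large $P$.

Suppose that a solution satisfies $|x_i(t)|\le1$ for all $t$ and both $i$. The $O$-terms below are uniform in time. By \eqref{sys}, $\dot x_1=-c\sin t+O(1/P)$ and $\dot x_2=O(1/P)$ for $t\ge2\pi$. Fix $m\in\mathbf{N}$ and put $\xi=x(2\pi m+\pi/2)$. For $2\pi(m+1)\le s\le2\pi(m+2)$, we get
\[
x(s-2\pi)+S(s)=\xi+\psi(s)+O(1/P),\qquad\psi(s)=[\,c\cos s+\sin s,\ a_2\sin2s\,]\T .
\]
At this point, $f$ takes the value
\[
f(\xi)+\tfrac12|\psi|^2+\psi\T H\xi+\kappa\psi_1\psi_2+O(1/P).
\]
Multiply by $M_1(s)=2\sin s$ and average over the period. The first two terms are $\pi$-periodic and contribute nothing. The next two contribute $(H\xi)_1$ and $\kappa ca_2/2=2$. Therefore
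\[
x_1(2\pi(m+2))-x_1(2\pi(m+1))=2\pi k_1\big[(H\xi)_1+2+O(1/P)\big].
\]
Since $|(H\xi)_1|\le1.1$, the bracket exceeds $1/2$ for large $P$ and all $m$. As $k_1<0$, this gives $x_1(2\pi m)\to-\infty$, a contradiction. So for large $P$ every solution leaves the box $|x_i|\le\bar\sigma_i$, contrary to \eqref{b1}--\eqref{b3}.

\section{Conclusion}\label{sec4}

For quadratic maps and a dither period that divides the nominal delays, the practical stability of classical ES follows from a scalar difference inequality for the error itself. This gives an elementary proof of the corrected theorem of Yang and Fridman, with weaker conditions and smaller bounds. The argument uses the divisibility in \textbf{A5}. Variants in which the period is not tied to the delays, and the sampled-data algorithm of \cite{YF}, have not been considered here.

\section*{Appendix}

\subsection*{A1: Proof of Lemma \ref{lem}}

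Take either $c_m\equiv1$ or $c_m=pm$. Set $B_m=(1-p)^m|z_0|+c_mR$ for $m\ge0$, and $B_m=B_0$ for $m<0$. It suffices to prove $|z_m|\le B_m$ for both choices. For $m\ge1$ and $m'=\max\{m-N,0\}\le m-1$,
\[
B_m-B_{m-1}+pB_{m-N}=p\big[(1-p)^{m'}-(1-p)^{m-1}\big]|z_0|+(c_m-c_{m-1}+pc_{m'})R\ge pR .
\]
So, for either sign, $u_m=B_m\pm z_m$ satisfies $u_m=u_0\ge0$ for $m\le0$, and
\[
u_m\ge u_{m-1}-pu_{m-N},\qquad1\le m\le\ell .
\]
Let $r=1-1/N$. Then $r\le1-\e p$ and $r^{N-1}\ge1/\e$ (with $0^0=1$). We claim that $u_m\ge ru_{m-1}\ge0$ and $u_m\ge0$ for all $m\le\ell$. This is clear for $m\le0$. If it holds for all indices below $m$, then $u_{m-1}\ge r^{N-1}u_{m-N}\ge u_{m-N}/\e$, and hence
\[
u_m\ge(1-\e p)u_{m-1}\ge ru_{m-1}\ge0 .
\]
Thus $B_m\pm z_m\ge0$. \qed

\subsection*{A2: Proof of Theorem \ref{thm}}

Part A derives the difference inequality, part B solves it, and part C reads off the stated bounds. The left sides of \eqref{cond} are nondecreasing in $\varepsilon$. So \eqref{cond} holds at the given $\varepsilon$, and it implies \eqref{weak}. Parts A and B use only \eqref{weak}. Put
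\[
t_m=\DM+m\varepsilon,\qquad R_i=W_i/\delta_i-g_i\ge0 .
\]
Let $T\in(\DM,\infty]$ be the first time at which $|x_i|=\bar\sigma_i$ for some $i$, with $T=\infty$ if there is none.

\medskip\noindent\textit{Part A.} Consider the box $\mathcal{B}=\{v:|v_j|\le\bar\sigma_j+|a_j|\text{ for all }j\}$ and the norm
\[
\Lambda(d)=\textstyle\sum_j\bar h_j(\bar\sigma_j+|a_j|)|d_j|+\kappa(|\bar\sigma|+|a|)|d| ,
\]
which is nondecreasing in each $|d_j|$. Since $f(v)-f(w)=\frac12(v+w)\T\cH(v-w)$, we have
\begin{equation}\label{lip}
|f(v)|\le\Delta_1,\qquad|f(v)-f(w)|\le\Lambda(v-w),\qquad v,w\in\mathcal{B}.
\end{equation}
Up to time $T$ the argument of $f$ in \eqref{sys} lies in $\mathcal{B}$, so $|\dot x_j(t)|\le(2g_j/\varepsilon)|\sin\omega_jt|$ almost everywhere. Hence
\begin{equation}\label{speed}
|x_j(t)-x_j(s)|<2g_j(t-s)/\varepsilon,\qquad s<t\le T .
\end{equation}

Fix $i$, and fix $m\ge1$ with $t_m\le T$. We freeze the delayed state at $\xi=x(t_m-\bar D_i)=x(t_{m-N_i})$. For $s\in[t_{m-1},t_m]$, the points
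\[
v(s)=x(s-\bar D_i-\eta_i(s))+S(s-\eta_i(s)),\qquad w(s)=\xi+S(s)
\]
lie in $\mathcal{B}$. By \eqref{speed}, $|\eta_i|\le\mu\varepsilon$ and $|\dot S_j|\le2\pi\alpha_j/\varepsilon$,
\[
|v_j(s)-w_j(s)|\le2g_j\Big(\frac{t_m-s}{\varepsilon}+\mu\Big)+2\pi\mu\alpha_j .
\]
The mean of $(t_m-s)/\varepsilon$ over the period is $1/2$. So \eqref{sys}, \eqref{avg} and \eqref{lip} give
\begin{align*}
\big|x_i(t_m)-x_i(t_{m-1})-\varepsilon k_i(\cH\xi)_i\big|
&=\Big|\int_{t_{m-1}}^{t_m}k_iM_i(s)\big[f(v(s))-f(w(s))\big]\,\mathrm{d}s\Big|\\
&\le\varepsilon\gamma_i\big[2(1+2\mu)\Lambda(g)+4\pi\mu\Lambda(\alpha)\big]\\
&\le\varepsilon\gamma_i\big[\varepsilon\bar\Delta_1+\varepsilon\bar\Delta_2+\mu\Delta_2\big].
\end{align*}
The last step holds because \eqref{nu} and \eqref{const} give $2(1+4\mu)\Lambda(g)\le\varepsilon(\bar\Delta_1+\bar\Delta_2)$ and $4\pi\Lambda(\alpha)\le\Delta_2$. Moreover,
\[
|k_i(\cH\xi)_i+\delta_i\xi_i|=|k_i(\Delta\cH\,\xi)_i|\le\kappa|k_i||\bar\sigma| .
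\]
By the definition of $W_i$, the two estimates combine to
\begin{equation}\label{rec}
\big|x_i(t_m)-x_i(t_{m-1})+\varepsilon\delta_i\,x_i(t_{m-N_i})\big|\le\varepsilon(W_i-\delta_ig_i)=\varepsilon\delta_iR_i .
\end{equation}

\medskip\noindent\textit{Part B.} By \eqref{rec}, Lemma \ref{lem} applies to $z_m=x_i(t_m)$ with $p=\varepsilon\delta_i$, $N=N_i$ and $R=R_i$, since $pN=\delta_i\bar D_i\le1/\e$. Using $1-p\le\e^{-p}$, and \eqref{speed} between grid points, we obtain
\begin{equation}\label{key}
|x_i(t)|<\e^{-\delta_im\varepsilon}|x_i^0|+\min\{1,\delta_im\varepsilon\}R_i+2g_i
\end{equation}
for $m\ge0$, $t\in[t_m,t_{m+1}]$ and $t\le T$. The right side is at most $\bar\sigma_{0i}+R_i+2g_i$, which is less than $\bar\sigma_i$ by \eqref{weak}. If $T$ were finite, taking $t=T$ would contradict its definition. Thus $T=\infty$. Since $m\varepsilon\ge t-\DM-\varepsilon$, inequality \eqref{key} gives \eqref{sharp}. This proves Corollary \ref{cor}.

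\medskip\noindent\textit{Part C.} The first inequality in \eqref{b1} is \eqref{key} with $m=0$. The first inequality in \eqref{b3} is a weakening of \eqref{sharp}. For \eqref{b2}, apply \eqref{key} at time $t-\varepsilon$, where $m\varepsilon\le\tau-\varepsilon\le\DiM$, and then use \eqref{speed}:
\[
|x_i(t)|<|x_i^0|+\delta_i\DiM R_i+4g_i\le\Xi_i+\DiM W_i+g_i .
\]
On its own time interval, each middle expression in \eqref{b1}--\eqref{b3} is at most $\e^{\delta_i\DiM}(\Xi_i+W_i/\delta_i)+g_i$, because $1+\delta_i\DiM\le\e^{\delta_i\DiM}$. This is less than $\bar\sigma_i$ by \eqref{cond}, which proves (i).

For (ii), $x=U\tilde\theta$ gives $|x_j^0|\le\sum_i|b_{ji}|\sigma_{0i}=\bar\sigma_{0j}$, so (i) applies. The claim then follows from \eqref{b3} and $|\tilde\theta_i(t)|\le\sum_j|b_{ji}||x_j(t)|$. \qed

\end{document}
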